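# Deep Tanh Networks Converge to the Hard-Margin SVM at Iterated-Logarithmic Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of implicit bias in deep classifiers rests on homogeneity, and it does not determine the hidden weights of networks with saturating activations. We determine them for tanh networks of any depth and widths, trained by gradient flow from small random initialization on linearly separable data. If the readout learns sufficiently fast relative to the hidden layers, then every first-layer neuron aligns with the hard-margin SVM, and every other layer becomes a multiple of a rank-one sign matrix. For nearly orthonormal or orthogonally separable data, the same holds with equal learning rates. The readout grows like $\log t$, the layer below it like $\log\log t$, and each further layer takes one more logarithm. As a consequence, we obtain the exact order of the information compression rate of every hidden layer.

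## 1 Introduction

On separable data, gradient descent for logistic regression converges in direction to the hard-margin SVM (Soudry et al., 2018). Deep linear networks do the same (Ji and Telgarsky, 2019). For nonlinear networks, the general results give a KKT point of a margin problem, provided that the network is homogeneous or nearly so and has already fitted the data (Lyu and Li, 2020; Ji and Telgarsky, 2020; Cai et al., 2025). Results that identify the limit from random initialization mostly concern one hidden layer.

Ji and Telgarsky (2020) asked for an extension to non-homogeneous networks. Cai et al. (2025) gave one for activations that resemble ReLU at large scale, and left bounded blocks such as the softmax for future work. The classical tanh network also lies outside their theory. Two questions therefore remain, even for linearly separable data:

(Q1) *Which classifier does gradient flow select in a deep network of saturating units?*

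(Q2) *How fast does each layer approach its limit?*

Our approach comes from the analysis of token selection by Sakamoto and Sato (2025). In their attention model, a logit gap moves at a speed proportional to the softmax factor $s(1-s)$. They cancel this factor with a potential that evolves linearly in time, and use it to compare training examples throughout training. A tanh unit is a softmax over two tokens, so the same potential applies. We show that in a deep network it evolves linearly in a different clock, the squared norm of the unit's outgoing weights.

**Contribution.** We answer both questions for bias-free tanh networks of any depth and widths, with all layers trained.

- The limiting classifier is the hard-margin SVM on every separable dataset, once the readout is fast enough (Theorem 4.1). Some such condition is necessary (Proposition 4.2).
- With $L$ hidden layers, the weights of layer $\ell$ grow like the $(L+2-\ell)$-fold iterated logarithm of time. Above the first layer we determine every entry up to a bounded error.
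- The binned information in each hidden layer rises and then falls to one bit. We find the rate up to constants (Theorem 5.1).

**Table 1.** Results on the limit of training for classification.

| Paper | Activation | Hidden layers | Data | Limit |
|---|---|---|---|---|
| Ji and Telgarsky (2019) | linear | any | separable | SVM |
| Lyu and Li (2020); Ji and Telgarsky (2020) | homogeneous | any | already fitted | a KKT point |
| Cai et al. (2025) | near-homogeneous | any | already fitted | a KKT point |
| Phuong and Lampert (2021) | ReLU | one | orthogonally separable | two max-margin neurons |
| Lyu et al. (2021) | leaky ReLU | one | symmetric, separable | SVM |
| Frei et al. (2023) | leaky ReLU | one | nearly orthogonal | approximate SVM |
| **This paper** | tanh | any | separable, see §3.5 | SVM, with layerwise rates |

## 2 Related Work

**Implicit bias.** Besides the works in Table 1, Nacson et al. (2019) and Kunin et al. (2023) treat models in which groups of parameters scale with different orders. In a tanh network only the readout scales, so these results do not determine the hidden weights. Sarussi et al. (2021) obtain a linear decision boundary for two-layer leaky ReLU networks, assuming that the neurons eventually agree on all examples. Our notion of coherence is a deep analogue of this assumption, and we prove that it holds. Zhou et al. (2022) study the condensation of tanh neurons onto two opposite directions in the initial stage of training. To our knowledge, the infinite-time behavior of the hidden layers was not known.

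**Compression.** Shwartz-Ziv and Tishby (2017) observed that tanh layers lose information about the input late in training, and attributed this to gradient noise. Saxe et al. (2018) showed experimentally that the effect comes from saturation and persists with full batches. Goldfeld et al. (2019) related it to clustering. With exact measurements on quantized tanh networks, Lorenzen et al. (2022) saw compression only in the last of the hidden layers. Our rates are consistent with that observation.

## 3 Problem Setting

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The entries of $W$ are $W[l,j]$. We write $a\asymp b$ when $a/b$ lies between two positive constants, $\sigma=\tanh$, and $\log^{(k)}$ for the $k$-fold iterated logarithm.

### 3.2 Data Model

The training set $(x_i,y_i)_{i\le n}$ in $\mathbb R^d\times\{\pm1\}$ is linearly separable. Put $z_i=y_ix_i$ and let
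$$\hat w=\arg\min\{\|w\|:\langle w,z_i\rangle\ge1\text{ for all }i\}$$
be the hard-margin SVM. Fix $R\ge1$ with $\|\hat w\|\le R$ and $\|x_i\|\le R$ for all $i$. By the KKT conditions there is a probability vector $q$ with $\hat w/\|\hat w\|^2=\sum_iq_iz_i$. We denote its distance from the uniform distribution by
$$\zeta=\sum_i(1/n-q_i)_+\in[0,1].$$

### 3.3 Network Model

There are $L\ge1$ hidden layers of widths $m_1,\dots,m_L$. With $h^0(x)=x$,
$$p^\ell(x)=W_\ell h^{\ell-1}(x),\qquad h^\ell(x)=\sigma(p^\ell(x)),\qquad f(x)=\beta\,W_{L+1}h^L(x)\in\mathbb R .$$
The logit scale $\beta>0$ is fixed during training.

### 3.4 Gradient-flow Training

The entries of $W_1,\dots,W_L$ are initialized independently from $N(0,\epsilon^2)$, and $W_{L+1}(0)=0$. All weights follow gradient flow on $\sum_i\log(1+e^{-y_if(x_i)})$. The flow exists for all time because the loss is smooth and nonnegative.

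The value $\beta=1$ is standard training. A general $\beta$ is equivalent to the standard network with the learning rate of the readout multiplied by $\beta^2$.

### 3.5 Assumption on Parameters

We need **any one** of the following conditions, where $\kappa>0$ is the constant in Theorem 4.1.

- **(A1)** Fast readout: $\beta\ge1/\kappa$.
- **(A2)** Nearly uniform dual weights: $\zeta\le\kappa$.
- **(A3)** Orthogonal separability: $\langle z_i,z_k\rangle\ge0$ for all $i,k$.

Condition (A1) allows every separable dataset. The other two allow every $\beta$.

Condition (A2) holds for arbitrary labels when the Gram matrix $G$ of the $z_i$ is close enough to the identity. In that case $q\propto G^{-1}\mathbf 1$, and one can take $R=2\sqrt n$.

## 4 Main Results

For $1\le\ell\le L+1$ define $\Lambda_\ell(t)=\log^{(L+2-\ell)}t$. Thus $\Lambda_{L+1}=\log t$ and $\Lambda_\ell=\log\Lambda_{\ell+1}$.

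**Theorem 4.1.** *Fix $n$, $R$, $L$, $m_1,\dots,m_L$ and $\delta\in(0,1)$. There is $\kappa>0$ with the following property. Suppose one of (A1)–(A3) holds. Then for every sufficiently small $\epsilon$, with probability at least $1-\delta$, there are sign vectors $s_\ell\in\{\pm1\}^{m_\ell}$ such that, as $t\to\infty$:*

1. *(First layer)*
$$W_1(t)=s_1v(t)^\top+O(1),\qquad v(t)=\Lambda_1(t)\,\hat w+O\big(\sqrt{\Lambda_1(t)}\big).$$
2. *(Upper layers) For $2\le\ell\le L$,*
$$W_\ell(t)=\frac{\Lambda_\ell(t)}{m_{\ell-1}}\,s_\ell s_{\ell-1}^\top+O(1),\qquad W_{L+1}(t)=\frac{\log t}{\beta m_L}\,s_L^\top+O(1).$$
3. *(Classifier) $f_t(x)/\log t\to\operatorname{sign}\langle\hat w,x\rangle$ whenever $\langle\hat w,x\rangle\ne0$.*

How small $\epsilon$ must be depends on the data and on $\beta$. The constants in $O(\cdot)$ may depend on the trajectory. No genericity of the data is required.

The assumption cannot simply be dropped.

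**Proposition 4.2.** *For every $\beta>0$ there is a separable dataset in $\mathbb R^2$ with the following property. For every $\epsilon>0$, with probability greater than $1/4$, the network with $L=m_1=1$ misclassifies a training point at all times $t>0$.*

Failures of this kind are classical for the squared loss (Brady et al., 1989).

**Remark 4.3 (Cost of depth).** The angle between a first-layer neuron and $\pm\hat w$ is $O((\log^{(L+1)}t)^{-1/2})$. If the data do not span $\mathbb R^d$, the initial component outside their span never changes, so the angle is also $\Omega(1/\log^{(L+1)}t)$. Each added layer then adds one exponential to the time needed to reach a small angle.

### 4.1 Key Techniques

If $s=1/(1+e^{-2p})$, then $\sigma(p)=2s-1$ and $\sigma'(p)=4s(1-s)$. The potential of Sakamoto and Sato (2025), without its shift for the number of tokens, is
$$g(x)=2x+2\sinh x,\qquad\text{and}\qquad g'(2p)\,\sigma'(p)=4 .$$

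Consider a saturated unit with preactivation $p$ and outgoing weight $a$, which receives an error signal $\lambda$ from above. Informally, $\dot a\asymp\lambda$ and $\dot p\asymp a\lambda\sigma'(p)$. The signal cancels, leaving $\frac d{dt}g(2p)\asymp\frac d{dt}a^2$. Hence $p\approx\log a$, which produces one logarithm per layer. Moreover $a(1-\sigma(p))\to0$, so the layers above eventually weight all examples equally. This comparison lets us repeat the argument in the next layer.

The argument is valid in the following region.

**Definition 4.4 (Coherence).** The network is *coherent* if all entries of $W_2,\dots,W_{L+1}$ and of $W_1z_1,\dots,W_1z_n$ are positive.

**Lemma 4.5 (Saturation cascade).** *Suppose that the network is coherent for all $t\ge t_0$, and that the entries of the $W_1z_i$ stay bounded away from zero. Then conclusions 1–3 of Theorem 4.1 hold with every $s_\ell=\mathbf 1$.*

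To maintain coherence we control the first layer in the directions orthogonal to $\hat w$. Let $\Pi$ project onto $\hat w^\perp$, and write the rows of $W_1$ as $w_j=c_j\hat w+\Pi w_j$. Set
$$S=\sum_jc_j,\qquad E=R\,\|W_1\Pi\|,\qquad H_i=\sum_j\frac{\partial f}{\partial p^1_j}(z_i),\qquad H=\min_iH_i .$$

**Lemma 4.6 (Transverse drift).** *At every coherent time,*
$$\frac d{dt}E^2\le 2nR^4\min\{\zeta,1/H\}\,\dot S .$$

The proof of Theorem 4.1 has three stages. In Stage 1 the network is almost linear and becomes coherent, up to sign changes of its units. In Stage 2, Lemma 4.6 carries coherence through the nonlinear regime. Stage 3 is Lemma 4.5.

## 5 Implication for Compression

Let $X$ have the same law as $-X$. Assume that it has bounded support and a bounded density, and that the density is bounded below on a ball around the origin. Divide $[-1,1]$ into $B$ equal bins, where $B\ge3$ is odd. Let $I_\ell(t)$ be the mutual information between $X$ and the vector of bin indices of $h^\ell(X)$ at time $t$.

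**Theorem 5.1.** *In the setting of Theorem 4.1, for sufficiently small $\epsilon$, the following holds with probability at least $1-2\delta$. For every $\ell\le L$ we have $I_\ell(0)=0$ and $\sup_tI_\ell(t)\ge\log3$, and as $t\to\infty$,*
$$I_\ell(t)-\log2\;\asymp\;\frac{\log\Lambda_\ell(t)}{\Lambda_1(t)\cdots\Lambda_\ell(t)} .$$

Every layer therefore compresses to one bit, without gradient noise or regularization. The excess in the last hidden layer is $(\log\log t)^{-1+o(1)}$ at every depth. Each step toward the input costs one more exponential in time.

## 6 Conclusion

We determined the limit of gradient flow and the growth of every layer for deep tanh networks on separable data, using a potential introduced for token selection.

The results concern bias-free networks and continuous time. The constant $\kappa$ is not explicit, and the value given by the proof deteriorates very quickly with depth. The rates are asymptotic, and for the lower layers they describe time scales far beyond practical training. It remains open whether large width can replace (A1) on general separable data.

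# Appendix

## A Comparison with Existing Work

**Near-homogeneous networks.** The output of a tanh network grows at most linearly in its parameters $\Theta$. The only order at which the theory of Cai et al. (2025) could give a positive margin is therefore one. That order requires $\langle\nabla_\Theta f,\Theta\rangle-f$ to be bounded. Already for $f=a\sigma(p)$, this quantity is $ap\sigma'(p)$, which is unbounded.

**Token selection.** Sakamoto and Sato (2025) fix the head, which makes the loss derivatives of all examples comparable from the start. Here all weights diverge, so comparability has to be proved layer by layer. Also, the gradients of different examples may be strongly negatively correlated.

**Borrowed tools.** The conservation law for linear networks is standard (Arora et al., 2018; Du et al., 2018). Deducing rank-one alignment from it, and tracking $\|W_1\Pi\|$, follow Ji and Telgarsky (2019). The division into stages from small initialization follows Lyu et al. (2021). A fast outer layer was used for shallow sigmoid networks by Marion and Berthier (2023).

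## B Preliminaries

### B.1 Notation

Since $f$ is odd, $y_if(x_i)=f(z_i)=:f_i$. Let $p^\ell_{ij}$ and $h^\ell_{ij}$ be the $j$-th coordinates of $p^\ell(z_i)$ and $h^\ell(z_i)$. Put $r(x)=1/(1+e^x)$, $r_i=r(f_i)$, $N_\ell=\|W_\ell\|$, and
$$\omega^\ell_{ij}=r_i\frac{\partial f_i}{\partial h^\ell_{ij}},\qquad\lambda^\ell_{ij}=\omega^\ell_{ij}\,\sigma'(p^\ell_{ij}),\qquad\lambda^{L+1}_{i1}=\beta r_i .$$
Backpropagation gives
$$\omega^\ell_{ij}=\sum_lW_{\ell+1}[l,j]\,\lambda^{\ell+1}_{il},\qquad\dot W_\ell[l,j]=\sum_i\lambda^\ell_{il}\,h^{\ell-1}_{ij}.\tag{1}$$
With $\mu_i=\langle\hat w,z_i\rangle\ge1$, we also have
$$c_j=\sum_iq_ip^1_{ij},\qquad|p^1_{ij}-\mu_ic_j|\le E,\qquad\dot c_j=\|\hat w\|^{-2}\sum_i\mu_i\lambda^1_{ij}.\tag{2}$$

At a coherent time, all hidden activations and all $\omega$ and $\lambda$ are positive. Hence the $c_j$ and the entries of $W_2,\dots,W_{L+1}$ are positive and increasing.

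The functions $\log\sigma'$ and $\log r$ are Lipschitz. For $p\ge0$,
$$e^{-2p}\le\sigma'(p)=(1+\sigma(p))^2e^{-2p}\le4e^{-2p},\qquad1-\sigma(p)\le\sigma'(p),\qquad p\sigma'(p)\le\sigma(p)\le p.\tag{3}$$

Unless stated otherwise, constants depend only on $n$, $R$, $L$ and the hidden widths. In particular, they do not depend on $\beta$.

### B.2 Preliminary Lemmas

**Lemma B.1 (Neighboring layers).** *At a coherent time at which all $p^\ell_{ij}\le P$,*
$$\tfrac d{dt}N_\ell^2\le\tfrac d{dt}N_{\ell+1}^2\le\cosh^2(P)\,\tfrac d{dt}N_\ell^2 .$$
*Consequently, on a coherent interval, bounds on $N_1$ and on the starting norms give bounds on all $N_\ell$ that do not depend on $\beta$.*

*Proof.* By (1), the two derivatives are $2\sum_{i,j}\omega^\ell_{ij}\,p^\ell_{ij}\sigma'(p^\ell_{ij})$ and $2\sum_{i,j}\omega^\ell_{ij}\,\sigma(p^\ell_{ij})$. Apply (3). The last claim follows by induction on $\ell$, since $p^\ell_{ij}=O(N_\ell)$. ∎

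**Lemma B.2 (Loss weights).** *Let $f_k=\min_if_i$ and $f^*\ge\max\{0,\sum_iq_if_i\}$. Then*
$$\sum_ir_i(f_i-f^*)\le n\,r_k\min\Big\{1,\ \zeta\max_i(f_i-f_k)\Big\}.$$

*Proof.* Note that $r(f^*)\le r_k$. For $x\ge f^*$ we have $r(x)(x-f^*)\le e^{-f^*-1}\le r(f^*)$, which gives the first bound.

Since $r$ is decreasing, $r(x)(x-f^*)\le r(f^*)(x-f^*)$ for all $x$. Moreover,
$$\sum_i(f_i-f^*)\le n\sum_i(1/n-q_i)(f_i-f_k)\le n\zeta\max_i(f_i-f_k).$$
This gives the second bound. ∎

For Stage 1, define
$$\rho=N_{L+1},\qquad D=\max_{\ell\le L}\|W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top\|,\qquad\nu=\sqrt D/\rho .$$
Let $u_{L+1}=1$, and recursively $u_{\ell-1}=W_\ell^\top u_\ell/\|W_\ell^\top u_\ell\|$.

**Lemma B.3 (Alignment).** *There is $\nu_0>0$ such that, if $\rho>0$ and $\nu\le\nu_0$, then all $u_\ell$ are defined and*
$$W_\ell=\rho\,\big(u_\ell u_{\ell-1}^\top+O(\nu)\big).$$

*Proof.* We show $W_{\ell+1}^\top W_{\ell+1}=\rho^2u_\ell u_\ell^\top+O(D)$ by downward induction. It is exact for $\ell=L$.

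If it holds for $\ell$, then $W_\ell W_\ell^\top=\rho^2u_\ell u_\ell^\top+O(D)$. Thus $\|W_\ell^\top u_\ell\|^2=\rho^2+O(D)$, and $F=(I-u_\ell u_\ell^\top)W_\ell$ satisfies $\|F\|^2=O(D)$. Now
$$W_\ell=\|W_\ell^\top u_\ell\|\,u_\ell u_{\ell-1}^\top+F,\qquad W_\ell^\top W_\ell=\|W_\ell^\top u_\ell\|^2u_{\ell-1}u_{\ell-1}^\top+F^\top F .$$
These identities give the conclusion and the induction step. ∎

Finally, let $P_z=W_{L+1}\cdots W_1z$ be the linear network. It satisfies
$$W_{\ell+1}^\top\nabla_{W_{\ell+1}}P_z=(\nabla_{W_\ell}P_z)W_\ell^\top .$$
Hence motion along $\nabla P_z$ preserves every matrix $W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$, even when $z$ varies in time.

## C Proof of Theorem 4.1

### C.1 Proof of Lemma 4.6

Fix a coherent time. Let $\Phi$ map $h^1\in[0,1]^{m_1}$ to the output, and put $\Psi=\Phi\circ\sigma$. The upper weights are positive, and $\sigma$ is increasing and concave on $[0,\infty)$. So $\Phi$ and $\Psi$ are nonnegative, increasing and concave on nonnegative arguments.

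Let $\mathbf c=(c_j)_j$ and $f^*=\Psi(\mathbf c)$. By (2) and Jensen's inequality, $f^*\ge\sum_iq_if_i$. Since $\langle\Pi w_j,z_i\rangle=p^1_{ij}-\mu_ic_j\le p^1_{ij}-c_j$, concavity gives
$$\frac12\frac d{dt}\|W_1\Pi\|^2=\sum_{i,j}\lambda^1_{ij}\langle\Pi w_j,z_i\rangle\le\sum_ir_i\langle\nabla\Psi(p^1_i),p^1_i-\mathbf c\rangle\le\sum_ir_i(f_i-f^*).$$

Let $f_k$ be minimal. By concavity and (3),
$$\max_i(f_i-f_k)\le\Phi(\mathbf 1)-\Phi(h^1_k)\le\langle\nabla\Phi(h^1_k),\mathbf 1-h^1_k\rangle\le H_k .$$
Lemma B.2 now yields $\frac d{dt}E^2\le2nR^2r_k\min\{1,\zeta H_k\}$. By (2), $\dot S\ge r_kH_k/R^2$, and the claim follows. ∎

### C.2 Analysis for Stage 1

Let $\bar z=\frac1n\sum_iz_i$, $\bar u=\bar z/\|\bar z\|$ and $\hat u=\hat w/\|\hat w\|$.

**Lemma C.1 (Escape from the origin).** *There is $\upsilon>0$, depending only on $\delta$ and the hidden widths, with the following property. For every $\theta\in(0,\nu_0)$, every $\beta$ and all sufficiently small $\epsilon$, with probability at least $1-\delta$ there is a time $t_1$ at which*
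$$0<\rho\le\theta,\qquad\nu\le\theta,\qquad\|u_0-\bar u\|\le\theta,\tag{4}$$
*and all coordinates of $u_1,\dots,u_L$ have absolute value at least $\upsilon$.*

*Proof.* Divide the weights by $\epsilon$ and use the time $s=n\beta\epsilon^{L-1}t/2$. As $\epsilon\to0$, the vector field converges to $\nabla P_{\bar z}$, uniformly on bounded sets. We first study the limit flow.

Almost surely $\nabla P_{\bar z}\ne0$ at the start, where $P_{\bar z}=0$. So $P_{\bar z}$ is positive and increasing afterwards, and $d\rho^2/ds=2P_{\bar z}$. If the limit flow exists forever, then $\rho\to\infty$. The same holds if it blows up in finite time, because the differences $N_{\ell+1}^2-N_\ell^2$ are conserved. Hence $\rho$ reaches each level $M$ at a unique time $s_M$.

Choose $M_0$ so that the event $\mathcal G$ that all rescaled initial norms are at most $M_0$ has probability at least $1-\delta/3$. On $\mathcal G$, conservation gives $\nu(s_M)=O(M_0/M)$. The matrix $W_1(I-\bar u\bar u^\top)$ is constant, so the component of $u_0(s_M)$ orthogonal to $\bar u$ is $O(M_0/M)$. Also $W_{L+1}\cdots W_1$ is a positive multiple of $u_0^\top$, so $P_{\bar z}>0$ gives $\langle u_0,\bar u\rangle>0$. Fix $M$ so that $\nu$ and $\|u_0-\bar u\|$ are at most $\theta/2$ at $s_M$.

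For orthogonal $O$ and $1\le\ell\le L$, consider the map $(W_\ell,W_{\ell+1})\mapsto(OW_\ell,W_{\ell+1}O^\top)$. It preserves the initial law, the limit flow, $\mathcal G$ and $s_M$, and it sends $u_\ell$ to $Ou_\ell$. Given $\mathcal G$, each $u_\ell(s_M)$ is therefore uniform on its sphere. Outside a further event of probability $\delta/3$, all their coordinates exceed $2\upsilon$ in absolute value, with $\upsilon$ independent of $M$.

By Grönwall's inequality, the rescaled true trajectory at time $s_M$ converges almost surely to the limit trajectory as $\epsilon\to0$. It thus converges in probability. We spend the last $\delta/3$ on this approximation, and take $2\epsilon M\le\theta$. ∎

**Lemma C.2 (Rotation toward the SVM).** *For every $\eta>0$ there are $\theta,\rho_*,\kappa>0$ with the following property. If $\min\{\zeta,1/\beta\}\le\kappa$ and (4) holds at $t_1$, then at some $t_0>t_1$,*
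$$\rho_*\le\rho\le\eta,\qquad\nu\le\eta,\qquad\|u_0-\hat u\|\le\eta,\qquad\max_{1\le\ell\le L}\|u_\ell(t_0)-u_\ell(t_1)\|\le\eta .$$

*Proof.* Let $\chi_0$ be small, $\theta=\chi_0^2$ and $\rho_1=\rho(t_1)$. Introduce the clock $\chi$ by
$$\chi(t_1)=\rho_1,\qquad\dot\chi=\beta\rho^L\sum_ir_i .$$
In this proof, primes on weights and vectors denote $d/d\chi$. Put $z=\sum_ir_iz_i/\sum_ir_i$, so that $\|z\|\le R$ and $\langle z,\hat u\rangle\ge1/R$. We work on the maximal interval on which $\chi\le\chi_0$ and
$$\chi/(4R^2)<\rho<4R^2\chi,\qquad\nu<\nu_0 .\tag{5}$$

*Alignment persists.* All $N_\ell$ are $O(\rho)$ by Lemma B.3. Taylor expansion of $\sigma$ gives
$$f_i=\beta\big(P_{z_i}+O(\rho^{L+3})\big),\qquad W_\ell'=\rho^{-L}\nabla_{W_\ell}P_z+O(\rho^2).$$
The leading term of $W_\ell'$ preserves the matrices that define $D$. Hence $D\le\theta^2\rho_1^2+O(\chi^4)$, and $\nu=O(\xi)$, where
$$\xi=\theta\rho_1/\chi+\chi\le2\chi_0,\qquad\int_{\rho_1}^{\chi_0}\frac{\xi}{\chi}\,d\chi\le2\chi_0 .$$

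By Lemma B.3,
$$W_1'=u_1z^\top+O(\xi),\qquad W_\ell'=\langle u_0,z\rangle\,u_\ell u_{\ell-1}^\top+O(\xi)\quad(\ell\ge2).$$
For $\ell\ge2$, the component of $(W_\ell^\top u_\ell)'$ orthogonal to $u_{\ell-1}$ is thus $O(\xi+\chi\|u_\ell'\|)$. Starting from $u_{L+1}'=0$, downward induction gives $\|u_\ell'\|=O(\xi/\chi)$ for all $\ell\ge1$. Each of these vectors therefore moves by $O(\chi_0)$ in total.

Let $w=W_1^\top u_1$. Then $w'=z+O(\xi)$, $\|w\|=\rho(1+O(\xi))$ and $w(t_1)=\rho_1(\bar u+O(\theta))$. Since $\langle\bar u,\hat u\rangle\ge R^{-2}$, for small $\chi_0$ we obtain
$$\chi/(2R^2)\le\langle w,\hat u\rangle\le\|w\|\le2R\chi .$$
These bounds and $\nu=O(\chi_0)$ improve (5) strictly, so (5) cannot fail. The $r_i$ and $\rho$ are bounded below on the interval. Hence $\chi$ reaches $\chi_0$ at a finite time $t_0$.

*The direction rotates.* We have $f_i=\beta\rho^L(\langle w,z_i\rangle+O(\xi\chi))$. Since $\sum_iq_i\langle w,z_i\rangle\ge\chi/(2R^3)$, the number $f^*=\sum_iq_if_i$ is positive. Furthermore,
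$$\langle\Pi w,z_i\rangle=\langle w,z_i\rangle-\mu_i\sum_kq_k\langle w,z_k\rangle\le\frac{f_i-f^*}{\beta\rho^L}+O(\xi\chi).$$
Average with weights proportional to $r_i$ and apply Lemma B.2. This gives
$$(\|\Pi w\|^2)'\le C\min\{\beta^{-1}\chi^{-L},\,\zeta\chi\}+C\xi\chi .$$
For fixed $\chi_0$, the integral of the minimum over $(0,\chi_0)$ tends to zero with $\min\{\zeta,1/\beta\}$. Choose $\kappa$ so that this integral is at most $\chi_0^3$.

Then $\|\Pi w(t_0)\|^2=O(\chi_0^3)$, so $\|u_0-\hat u\|=O(\sqrt{\chi_0})$ at $t_0$. Take $\chi_0$ small in terms of $\eta$, and put $\rho_*=\chi_0/(4R^2)$. ∎

### C.3 Analysis for Stage 2

**Lemma C.3 (Coherence persists).** *For every $b\in(0,1)$ there is $\kappa>0$ with the following property. Suppose $\min\{\zeta,1/\beta\}\le\kappa$, and that at time $t_0$:*

- *all $N_\ell\le1$;*
- *all $c_j$ and all entries of $W_2,\dots,W_{L+1}$ are at least $b$;*
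- *$E\le c_*/10$, where $c_*=\min_jc_j(t_0)$.*

*Then for all $t\ge t_0$ the network is coherent and $p^1_{ij}\ge4c_*/5$.*

*Proof.* The network is coherent at $t_0$ by (2). Let $[t_0,T)$ be the maximal coherent interval. It suffices to prove that
$$E\le\tfrac15\min_jc_j\tag{6}$$
on this interval. Indeed, (6) gives $p^1_{ij}\ge4c_*/5$, and the upper weights increase, so $T=\infty$.

Let $K=4R/b$, and define
$$X_{jk}=c_j-c_k/K,\qquad Y_{ljk}=W_2[l,j]-W_2[l,k]/K .$$
At $t_0$ we have $c_k\le R$, so $X_{jk}>c_*/2$ and $Y_{ljk}>0$. We use the following observation twice.

$(\ast)$ *If (6) holds, all $Y\ge0$, and $X_{jk}\le c_*/2$, then $\dot X_{jk}\ge0$.*

To see this, note that $c_j\ge c_*$ gives $c_k\ge Kc_j/2\ge2c_j$. By (2) and (6), $p^1_{ik}\ge p^1_{ij}$ for all $i$. By (1), $Y\ge0$ gives $\omega^1_{ij}\ge\omega^1_{ik}/K$. Thus $\lambda^1_{ij}\ge\lambda^1_{ik}/K$, and $(\ast)$ follows from (2).

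Lemma 4.6 gives $E^2\le R^2+2nR^4S$ on $[t_0,T)$. Choose $S^*\ge3Km_1$ so that
$$\sqrt{R^2+2nR^4S}\le\frac S{10Km_1}\qquad\text{for all }S\ge S^*.\tag{7}$$
Note that $S(t_0)\le m_1R<S^*$ and that $S$ increases.

*Case 1: $S\le S^*$.* Here $N_1$ is bounded, so all weights are bounded by Lemma B.1. The upper weights are at least $b$. Therefore $H\ge\beta/C$, where $C$ depends on $b$ but not on $\beta$. Lemma 4.6 gives $E^2\le c_*^2/100+C'\kappa$. For small $\kappa$ we get $E\le c_*/5$, which implies (6).

As long as all $X\ge2c_*/5$, (2) gives $p^1_{ij}\ge p^1_{ik}/K$. By concavity $h^1_{ij}\ge h^1_{ik}/K$, so every $Y$ is nondecreasing. Then $(\ast)$ keeps every $X$ at least $c_*/2$. By continuity, $X\ge c_*/2$ and $Y\ge0$ throughout this case.

*Case 2: $S\ge S^*$.* Positivity of all $X$ implies $\min_jc_j\ge S/(Km_1)$. So this inequality holds when the case begins.

As long as $\min_jc_j\ge S/(2Km_1)$, inequality (7) gives (6). It follows that $p^1_{ij}>1$, so $h^1_{ij}>1/4\ge h^1_{ik}/K$. Again every $Y$ is nondecreasing, and $(\ast)$ keeps every $X$ at least $c_*/2$. Hence $\min_jc_j\ge S/(Km_1)$. By continuity, (6) holds up to $T$. ∎

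### C.4 Analysis for Stage 3: Proof of Lemma 4.5

In this subsection, constants may depend on the trajectory.

**Step 1: Comparison within a row.** The upper weights increase, so all hidden activations lie in some interval $[h_0,1]$ with $h_0>0$. By (1), $\dot W_\ell[l,j]\ge h_0\dot W_\ell[l,k]$ for $\ell\ge2$. Entries in one row therefore stay within a constant factor $K\ge1$ of each other.

Let $V^\ell_j=\frac12\sum_lW_{\ell+1}[l,j]^2$ for $1\le\ell\le L$. Then
$$\omega^\ell_{ik}\le K\omega^\ell_{ij},\qquad V^\ell_j\asymp N_{\ell+1}^2,\qquad\dot V^\ell_j=\sum_i\omega^\ell_{ij}h^\ell_{ij}\asymp\sum_i\omega^\ell_{ij}.\tag{8}$$

**Step 2: The first-layer neurons diverge together.** Lemma 4.6 gives $E=O(\sqrt S)$. If $S$ were bounded, all weights would be bounded by Lemma B.1. Then $\dot S$ would be bounded below by a positive constant, a contradiction. So $S\to\infty$, and Lemma B.1 gives $N_\ell\to\infty$ for every $\ell$.

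Suppose $c_k-c_j\ge2E+\frac12\log(4K)$. By (2) and (3), $\sigma'(p^1_{ik})\le\sigma'(p^1_{ij})/K$ for all $i$. By (8), $\dot c_k\le\dot c_j$. Since $\sqrt S$ is increasing, it follows that $c_k-c_j=O(\sqrt S)$. With $c=S/m_1$, we conclude that
$$w_j=c\,\hat w+O(\sqrt c),\qquad p^1_{ij}=\mu_ic+O(\sqrt c).\tag{9}$$

**Step 3: The first layer saturates fast enough.** We will prove, for $1\le\ell\le L$, that
$$1-h^\ell_{ij}=O\big(N_{\ell+1}^{-3/2}\big).\tag{10}$$
This step treats $\ell=1$.

Suppose $\mu_i>1$ and $\mu_k=1$. By (9), for large $t$ we have $p^1_{ij}\ge p^1_{kj}$ for all $j$. The upper weights are positive, so the same order holds in every layer and at the output. Since $r$ and $\sigma'$ decrease on $[0,\infty)$, we get $\omega^1_{ij}\le\omega^1_{kj}$.

Thus $\max_i\omega^1_{ij}$ is attained at some $k$ with $\mu_k=1$. For such $k$, eventually $p^1_{kj}\le5c/4$. By (2), (3) and (8), $\dot V^1_j\le Ce^{5c/2}\dot c$, and hence $N_2=O(e^{5c/4})$.

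Also $p^1_{ij}\ge15c/16$ eventually, so $1-h^1_{ij}=O(e^{-15c/8})$. This proves (10) for $\ell=1$.

**Step 4: Induction with the potential.** For $2\le\ell\le L+1$, let $Q^\ell_j$ be the sum of row $j$ of $W_\ell$, and put $p^{L+1}_{i1}=f_i/\beta$. If (10) holds for $\ell-1$, then for every example $i$,
$$p^\ell_{ij}=Q^\ell_j+O\big(N_\ell^{-1/2}\big).\tag{11}$$
For $\ell\le L$, equations (1), (8) and (11) give
$$\dot Q^\ell_j\asymp\sum_i\omega^\ell_{ij}\,\sigma'(p^\ell_{ij})\asymp\sigma'(Q^\ell_j)\,\dot V^\ell_j,\qquad\text{that is,}\qquad\frac d{dt}\,g(2Q^\ell_j)\asymp\dot V^\ell_j .$$
Integrate, and use $V^\ell_j\asymp N_{\ell+1}^2\to\infty$. We obtain
$$Q^\ell_j=\log N_{\ell+1}+O(1).\tag{12}$$
Hence $1-h^\ell_{ij}=O(N_{\ell+1}^{-2})$, which proves (10) for $\ell$ and completes the induction.

**Step 5: The upper layers.** By (11) at the output, $\dot Q^{L+1}_1\asymp e^{-\beta Q^{L+1}_1}$. So $\beta Q^{L+1}_1=\log t+O(1)$. Since $N_\ell\asymp\max_jQ^\ell_j$, downward induction in (12) gives
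$$Q^\ell_j=\Lambda_\ell+O(1)\quad(2\le\ell\le L),\qquad N_\ell\asymp\Lambda_\ell\quad(2\le\ell\le L+1).$$

By (1) and (10), for $\ell\ge2$,
$$\big|\dot W_\ell[l,j]-\dot W_\ell[l,k]\big|\le C\,(Q^\ell_l)^{-3/2}\,\dot Q^\ell_l .$$
The right side is integrable in time. So entries in one row differ by $O(1)$, which proves conclusion 2.

**Step 6: The first layer.** By (11) and the Lipschitz property of $\log\sigma'$ and $\log r$,
$$\omega^1_{ij}=\big(1+O(N_2^{-1/2})\big)\,\omega^1_{1j}\qquad\text{for all }i.$$
Parametrize neuron $j$ by its own clock $\tau=V^1_j\asymp N_2^2$. Define the convex function $\mathcal E(w)=\frac2n\sum_ie^{-2\langle w,z_i\rangle}$. Equations (1), (3), (8) and (10) give
$$\frac{dw_j}{d\tau}=-\nabla\mathcal E(w_j)+O\big(\tau^{-1/4}\mathcal E(w_j)\big).\tag{13}$$

Separability gives $\|\nabla\mathcal E\|\asymp\mathcal E$. So $\frac d{d\tau}\mathcal E(w_j)^{-1}\asymp1$ for large $\tau$, and $\mathcal E(w_j)\asymp1/\tau$. It follows that
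$$\min_ip^1_{ij}=\tfrac12\log\tau+O(1)=\Lambda_1+O(1).$$
With (9), this gives $w_j=\Lambda_1\hat w+O(\sqrt{\Lambda_1})$.

The error in (13) is now $O(\tau^{-5/4})$, which is integrable. Since $\nabla\mathcal E$ is monotone, two neurons evaluated at equal values of their clocks stay a bounded distance apart. Their speeds are $O(1/\tau)$, and their clocks at time $t$ have bounded ratio. Thus $w_j(t)-w_k(t)=O(1)$. Taking $v=w_1$ proves conclusion 1.

If $\langle\hat w,x\rangle>0$, conclusions 1 and 2 give $h^\ell(x)\to\mathbf 1$ for every $\ell$. So $f_t(x)/\log t\to1$. Conclusion 3 follows because $f_t$ is odd. ∎

### C.5 Completion of the Proof

Reversing the signs of the incoming and outgoing weights of a hidden unit preserves $f$, and maps trajectories to trajectories. On the event of Lemma C.1, let $s_\ell=\operatorname{sign}u_\ell(t_1)$. Reverse signs so that all coordinates of $u_1(t_1),\dots,u_L(t_1)$ are at least $\upsilon$.

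*Under (A1) or (A2).* Choose $\eta$ small in terms of $\upsilon$, $R$ and the architecture. Take $\theta$ and $\rho_*$ from Lemma C.2, and use this $\theta$ in Lemma C.1. At $t_0$, Lemma B.3 gives
$$W_\ell[l,j]\ge\rho\Big(\frac{\upsilon^2}4-C\eta\Big)\ \ (\ell\ge2),\qquad c_j\ge\rho\Big(\frac\upsilon{2R}-C\eta\Big),\qquad E\le C\eta\rho,\qquad N_\ell\le C\eta .$$
So the hypotheses of Lemma C.3 hold with $b=\rho_*\upsilon^2/(8R)$. Let $\kappa$ be the smaller of the constants in Lemmas C.2 and C.3. It depends only on the quantities fixed in the theorem.

*Under (A3).* Here $\langle\bar u,z_i\rangle>0$ for all $i$. For small $\theta$, Lemma B.3 shows that the network is coherent at $t_1$. While it is coherent,
$$\dot p^1_{ij}=\sum_k\lambda^1_{kj}\langle z_k,z_i\rangle\ge0,$$
and the upper weights increase. So it stays coherent, with the $p^1_{ij}$ bounded away from zero.

In both cases Lemma 4.5 applies. Undoing the sign changes proves the theorem. ∎

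## D Remaining Proofs

### D.1 Proof of Proposition 4.2

Let the vectors $z_i$ be $N$ copies of $(1,0)$ and one copy of $(-2,1)$, with $N$ large in terms of $\beta$. They are separated by $(1,3)$.

Write $W_1=(p,v)$, $W_2=a$ and $\tilde p=2p-v$. Put $A=N\,r(\beta a\sigma(p))$ and $\tilde A=r(-\beta a\sigma(\tilde p))$. The flow is
$$\dot a=\beta\big(A\sigma(p)-\tilde A\sigma(\tilde p)\big),\qquad\dot p=\beta a\big(A\sigma'(p)-2\tilde A\sigma'(\tilde p)\big),\qquad\dot v=\beta a\tilde A\sigma'(\tilde p).$$

Initially $|v|<|p|/2$ with probability $\frac2\pi\arctan\frac12>\frac14$. On this event we may assume $p(0)>0$, by sign symmetry. Consider the maximal interval on which $a\ge0$ and
$$A\sigma'(p)>5\tilde A\sigma'(\tilde p).\tag{14}$$
For large $N$, (14) and $\dot a>0$ hold at time zero.

On this interval, $\dot p\ge\frac35\beta aA\sigma'(p)\ge3\dot v\ge0$. Hence $|v|<p/2$ and $1.5p<\tilde p<2.5p$. At a time with $a=0$ we have $\dot a=\frac\beta2(N\sigma(p)-\sigma(\tilde p))>0$, so $a$ cannot return to zero. Also $a\dot a\le\frac53\sinh p\cosh p\;\dot p$, which gives $a^2\le2\sinh^2p$.

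Next we show that $A\ge1/8$ throughout. At a time when $A=1/8$, the bounds $\tilde A\ge1/2$ and $a^2\sigma'(p)^2\le2\sigma(p)^2$ give
$$\frac d{dt}\big(a\sigma(p)\big)\le\beta\Big(\frac18-\frac12+\frac14\Big)\sigma(p)^2<0 .$$
So $A$ is increasing at such a time.

If $p\ge6$, then $\sigma'(\tilde p)/\sigma'(p)\le4e^{-p}<1/48$. If $p\le6$, then $a\le\sqrt2\sinh6$, so $A\ge6$ for large $N$. In both cases (14) holds with $6$ in place of $5$. The interval is therefore $[0,\infty)$.

For all $t>0$, the margin of the last example is $-\beta a\sigma(\tilde p)<0$. ∎

### D.2 Proof of Theorem 5.1

Each unit is a real-analytic function of $x$ that vanishes at the origin. Its nonzero level sets are therefore null, so bin boundaries can be ignored and bin probabilities are continuous in $t$. Sign changes only permute the bins, so we may assume that all $s_\ell=\mathbf 1$. Constants may depend on the trajectory, on $X$ and on $B$.

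Put $J_\ell=\Lambda_1\cdots\Lambda_\ell$. We first show that, for each fixed $A>0$,
$$\Pr\big(|p^\ell_1(X)|<A\big)\asymp1/J_\ell .\tag{15}$$

Work in a ball containing the support of $X$. By Theorem 4.1, the rows of each weight matrix differ by $O(1)$. So the preactivations within each layer differ by $O(1)$, uniformly on the ball.

Suppose $|p^\ell_1(x)|<A$ with $\ell\ge2$. The entries of $W_\ell$ tend to infinity, so for large $t$ the preactivations of layer $\ell-1$ cannot all be at least $1$, or all be at most $-1$. They are therefore all $O(1)$. By induction, the same is true in every lower layer.

By the chain rule, the derivative of $p^\ell_1$ in the direction $\hat w$ is positive and $O(J_\ell)$ everywhere. By the previous paragraph, it is $\Omega(J_\ell)$ wherever $|p^\ell_1|<A$. Within the ball, each line parallel to $\hat w$ thus meets $\{|p^\ell_1|<A\}$ in an interval of length $O(1/J_\ell)$.

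For the lower bound, use $p^1_j(x)=\Lambda_1\langle\hat w,x\rangle+O(\sqrt{\Lambda_1})$. On each such line that passes near the origin, $p^\ell_1$ vanishes within $o(1)$ of the hyperplane $\hat w^\perp$. The interval on that line has length $\Omega(1/J_\ell)$. Fubini's theorem gives (15).

Let $\pi_\ell$ be the probability that the units of layer $\ell$ are neither all in the top bin nor all in the bottom bin. This event lies between two events of the form in (15), so $\pi_\ell\asymp1/J_\ell$. By symmetry, the two extreme patterns each have probability $(1-\pi_\ell)/2$. The information $I_\ell$ is the entropy of the pattern, and there are finitely many patterns. Hence
$$I_\ell=\log2+\pi_\ell\log(1/\pi_\ell)+O(\pi_\ell).$$
Since $\log J_\ell\asymp\log\Lambda_\ell$, this is the stated rate.

For small $\epsilon$, with probability at least $1-\delta$, every unit initially maps the support of $X$ into the central bin. Then $I_\ell(0)=0$. The probability that the first unit of layer $\ell$ lies in the central bin starts at $1$, and it tends to $0$ by (15). At some time it equals $1/3$. By symmetry, the unit is then below, inside and above the central bin with probability $1/3$ each. At that time $I_\ell\ge\log3$. ∎
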